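# How Many Interventions Must Be Measured? Pool–Regret Tradeoffs for Contextual Bandits with Fixed-Rank Contrasts

Claude

*Autonomous unpublished manuscript*

**Keywords:** causal contextual bandits, intervention pools, spanners, minimax lower bounds, coresets

## Summary

When treatment contrasts have rank $r$, about $r$ interventions span all the others. ContrastSpanner (Koppel & Shi) builds on this by exploring inside a slowly growing pool of interventions. Its regret bounds carry an additive *span gap* for what the pool misses. We determine how well a pool of a given size can perform. Our learner may deploy any intervention, but may measure the rewards of only $N$ distinct ones. For fixed rank, known features and a finite realizable model class, we find the minimax regret as a function of $N$. Pools of polylogarithmic size cannot improve on the exponent $2/3$, even at rank two. Square-root regret requires a pool that is polynomial in the horizon.

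## Contribution(s)

1. We determine the minimax regret with a pool of size $N$ under adaptively chosen contexts.
   *Context:* The bounds match up to constants that depend on the rank.
2. We determine the minimax regret under i.i.d. contexts. It can be polynomially smaller, and it involves the exponent $2r/(3r+1)$.
   *Context:* These bounds match up to logarithms, for model classes whose size bound is at least $T^2$. We do not address computation over exponentially large action sets.
3. Our lower bounds use power-set interventions acting through $r$ linear mediators. They persist when the greedy action of a regression oracle is measured free of charge.
   *Context:* This extension is proved for exponential-weights oracles with square or log loss.

## Abstract

We study realizable contextual bandits whose rewards are affine in known action features of fixed dimension $r\ge2$. The model class has log-cardinality at most $R$, and rewards can be measured for at most $N$ distinct, adaptively chosen actions. For $C_r\le N\le T$ and $2\ln T\le R\le T/C_r$, we determine the minimax regret over $T$ rounds. With adaptive contexts it is of order
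$$\sqrt{TR}+\min\big\{T\sqrt{R/N},\ (T^2R)^{1/3}N^{-2/(3(r-1))}\big\}.$$
With i.i.d. contexts we obtain a different formula, tight up to logarithms, which includes a regime of order $(T^{2r}R^{r+1}/N^2)^{1/(3r+1)}$. In both settings, a pool of order $\min\{T,(T/R)^{(r-1)/4}\}$ is necessary and sufficient for regret $O(\sqrt{TR})$. In particular, if $r\ge 6$ and $R\le T^{1/5}$, a rate-optimal learner must be allowed to measure a new intervention in a constant fraction of all rounds.

## 1 Contextual Bandits with a Bounded Intervention Pool

In round $t=1,\dots,T$, a learner sees a context $x_t$ and applies an intervention $a_t$ from a finite set $\mathcal A$, such as the power set of a collection of nodes. The reward $y_t\in[-1,1]$ has conditional mean $f^\star(x_t,a_t)$. Performance is measured by
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_a f^\star(x_t,a)-f^\star(x_t,a_t)\Big).$$

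Koppel & Shi assume that the contrasts $f^\star(x,a)-f^\star(x,a')$ have an $r$-dimensional linear representation. With a constant residual threshold, their algorithm accumulates a pool of $O(r\log T)$ interventions. Its regret is bounded by a square-root term plus the span gap. To control that gap, their Remark 12 proposes adding the predictor's greedy action to the pool.

A better rule for choosing the pool might seem able to remove the span gap. We show that none can. A small pool represents every contrast, but its members are far from optimal in most contexts, so measuring them is costly. We quantify this cost for every pool size. Appendix A discusses related work. Our **contributions** are:

- **A hard power-set model** that yields all of our lower bounds (Section 2.1).
- **Two matching algorithms.** One explores inside a geometric coreset. The other uses a random part of a coreset that is too large to fit in the pool (Section 3).
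- **Minimax rates** for adaptive and i.i.d. contexts, with consequences for the span gap (Section 4).

## 2 Contrast Features, Pools, and Greedy Feedback

Fix $r\ge2$ and put $d=r-1$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $r$, and $C_r$ is a sufficiently large such constant.

**Features.** The learner knows $z:\mathcal A\to\mathbb R^r$. Write $\phi(a)=(1,z(a))$, and call a function of $a$ *affine* if it is linear in $\phi(a)$. The learner also knows a class $\mathcal F\ni f^\star$ with $\ln|\mathcal F|\le R$. Every $f(x,\cdot)$ with $f\in\mathcal F$ is affine and takes values in $[-1,1]$. The contrast features are thus $z(a)-z(a')$.

**Pools.** After choosing $a_t$, the learner decides whether to *measure* it, and sees $y_t$ only if it does. The *pool* is the set of distinct actions measured so far. Its size may never exceed $N$. Repeated measurements are unlimited, as are unmeasured plays outside the pool. An algorithm that only plays pool actions is a special case.

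Let $V_{\rm ad}(T,N,R)$ be the minimax regret, maximized over $(\mathcal A,z,\mathcal F)$, when $x_t$ may depend on the history. Let $V_{\rm iid}(T,N,R)$ be the same quantity when contexts are i.i.d. from an unknown law.

**Free greedy feedback.** Each of our hard classes comes with a prior whose atoms are at least $e^{-R}$. Run exponential weights from this prior on all revealed rewards, using square loss with rate $1/8$ or log loss with rate $1$. These are standard online oracles, with regret at most $8R$ and $R$ respectively (Cesa-Bianchi & Lugosi, 2006). *Free greedy feedback* means that the learner can measure the maximizer of the oracle's current mean prediction without adding it to the pool. Our lower bounds allow this, and our algorithms do not use it.

### 2.1 The hard model

Fix an integer $M\ge1$ and set
$$\eta=\frac1{2dM^2},\qquad 0<g\le\eta/2.$$
An intervention is any subset $a$ of the nodes $[d]\times[M]$. It acts through $r$ linear mediators, namely $d$ doses and one total price:
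$$z_i(a)=|\{k:(i,k)\in a\}|\quad(i\le d),\qquad z_r(a)=\sum_{(i,k)\in a}k .$$

A *site* is a vector $u\in[M]^d$. Its default action is $a_u=\{(i,k):k<u_i\}$. Each site has two possible reward functions,
$$\mu_u^\pm(a)=\sum_{i,k}c^\pm_{ik}\big(\mathbf 1\{(i,k)\in a\}-\mathbf 1\{(i,k)\in a_u\}\big),\tag{1}$$
where
$$c_{1k}^\pm=\eta(u_1-k)\pm g,\qquad c^\pm_{ik}=\eta(u_i-k-\tfrac12)\quad(i\ge2).$$
Both functions are affine. They are bounded by $1/2$ in absolute value, because $|c^\pm_{ik}|\le\eta M$. Rewards take values $\pm1$, so each outcome has probability at least $1/4$. This is a linear mediator bottleneck of the kind in Proposition 1(i) of Koppel & Shi.

The optimal action is $a_u$ under $\mu_u^-$ and $a_u\cup\{(1,u_1)\}$ under $\mu_u^+$. Call these two actions *near* $u$, and all others *far*. Each action is near at most two sites.

Both functions vanish at $a_u$, so measuring the default reveals nothing. To distinguish them, the learner must measure the other near action or pay for far actions.

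## 3 Spanners Inside Kernels

### 3.1 Kernels and spanners

Every finite nonempty set in $\mathbb R^{r+1}$ has a *barycentric spanner*: at most $r+1$ of its members that express all the others with coefficients in $[-1,1]$ (Awerbuch & Kleinberg, 2008). We fix a rule for choosing one and pad it to $r+1$ entries by repetition.

We also need a set that controls prediction errors relative to every possible gap function at once.

**Lemma 1 (Kernel transfer).** *For each $\eta\in(0,1]$ there is $P\subseteq\mathcal A$ with $|P|\lesssim\eta^{-d/2}$ and the following property. Let $e,\Gamma$ be affine with $0\le\Gamma\le2$ on $\mathcal A$. Let $\psi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. If $|e|\le\psi(\Gamma)$ on $P$, then*
$$|e(a)|\le\psi(\Gamma(a)+\eta)+\eta\psi(2)\qquad\text{for all }a\in\mathcal A .$$

We call such a set an *$\eta$-kernel*. The lemma follows from the classical coreset theorem for directional width (Appendix C.1).

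### 3.2 Algorithms

Given a current predictor $\hat f$, write $\hat\Delta(x,a)=\max_b\hat f(x,b)-\hat f(x,a)$. To *play greedily* is to play a maximizer of $\hat f(x_t,\cdot)$ without measuring it. Both algorithms stop measuring if the pool would otherwise exceed $N$.

**Algorithm 1 (arbitrary contexts).** The inputs are $P\subseteq\mathcal A$ and $0<\beta\le\eta$. In each round:

1. Obtain $\hat f$ from square-loss exponential weights over $\mathcal F$, with uniform prior, run on the measured rounds.
2. Find a spanner $s_0,\dots,s_r$ of $\{\phi(s)/\sqrt{\eta+\hat\Delta(x_t,s)}:s\in P\}$.
3. Play and measure $s_i$ with probability $\beta/[(r+1)(\eta+\hat\Delta(x_t,s_i))]$. With the remaining probability, play greedily.

**Algorithm 2 (i.i.d. contexts).** The input is $N'\ge1$. Start with any $\hat f\in\mathcal F$. Epoch $k=0,1,\dots$ has $2n$ rounds, where $n=2^k\lceil R\rceil$.

1. Set
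$$\varepsilon=\varepsilon(n)=\max\left\{\Big(\frac Rn\Big)^{\frac12},\ \Big(\frac{R\min\{1,R/N'\}}{n\,N'^{\,2/d}}\Big)^{\frac13},\ \Big(\frac{(R/n)^{r+1}}{N'^{\,2}}\Big)^{\frac1{3r+1}}\right\}.\tag{2}$$
Take an $\eta_0$-kernel $P_0$ and an $\eta_1$-kernel $P_1$, where $\eta_0=\max\{\varepsilon,N'^{-2/d}\}$ and $\eta_1=n\varepsilon^3/R$. Let $\mathcal L$ be the set of powers of two in $[\varepsilon,8]$.
2. In every round, draw $(j,\lambda,i)$ uniformly from $\{0,1\}\times\mathcal L\times\{0,\dots,r\}$. The round *requests* entry $i$ of the spanner of $\{\phi(s):s\in P_j,\ \hat\Delta(x_t,s)\le\lambda\}$. If this set is empty, there is no request.
3. Play greedily for the first $n$ rounds. Let $\hat q(s)$ be the fraction of them that request $s$. If $|P_1|\le n$, *admit* each $s\in P_1$ independently with probability
$$p_s=\min\{1,\ N'(2\hat q(s)+24\ln T/n)\}.$$
4. In the last $n$ rounds, play and measure the requested action $s$ with the probability below, and otherwise play greedily:
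$$\begin{cases}\varepsilon/\lambda&j=0,\\ \mathbf 1\{s\text{ admitted}\}\min\{1,\varepsilon/(\lambda p_s)\}&j=1,\ |P_1|\le n,\\ \min\{\varepsilon/\lambda,\ N'/n\}&j=1,\ |P_1|>n.\end{cases}$$
5. Replace $\hat f$ by a least-squares fit in $\mathcal F$ to this epoch's measured rounds.

The kernel $P_0$ is available in full and detects errors confined to rare contexts. The sampled kernel $P_1$ detects widespread errors at a lower cost per measurement.

## 4 Minimax Regret as a Function of Pool Size

### 4.1 Adaptive contexts

**Theorem 1 (Adaptive contexts).** *Let $r\ge2$, $C_r\le N\le T$ and $3\le R\le T/C_r$. Then*
$$V_{\rm ad}(T,N,R)\asymp\sqrt{TR}+\min\Big\{T\sqrt{R/N},\ (T^2R)^{1/3}N^{-\frac2{3(r-1)}}\Big\}.$$
*Algorithm 1 attains the upper bound. The lower bound holds in the model of Section 2.1, even with free greedy feedback.*

The proof is in Appendices B and C.2. The two terms in the minimum correspond to two ways of using the pool: spend it on $N$ one-off measurements, or fix a kernel in advance. Adaptive pool growth improves on the better of these by at most a constant factor. The reason is that the adversary can leave a site as soon as a near action enters the pool.

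### 4.2 I.i.d. contexts

**Theorem 2 (I.i.d. contexts).** *Let $r\ge2$, $C_r\le N\le T$ and $2\ln T\le R\le T/C_r$. Define*
$$B_{\rm sp}=\big(T^2R\min\{1,R/N\}\big)^{1/3}N^{-\frac2{3(r-1)}},\qquad B_{\rm de}=\min\Big\{T\sqrt{R/N},\ \Big(\frac{T^{2r}R^{r+1}}{N^2}\Big)^{\frac1{3r+1}}\Big\}.$$
*Then*
$$\sqrt{TR}+\frac{B_{\rm sp}}{\ln T}+B_{\rm de}\ \lesssim\ V_{\rm iid}(T,N,R)\ \lesssim\ \big(\sqrt{TR}+B_{\rm sp}+B_{\rm de}\big)\ln^6T .$$
*The better of Algorithms 1 and 2 attains the upper bound. The lower bound holds in the model of Section 2.1, even with free greedy feedback and a known context law.*

The proof is in Appendices B and C.3. The term $B_{\rm sp}$ comes from *sparse* alternatives, which change so few sites that the pool misses them.

The term $B_{\rm de}$ comes from *dense* alternatives, and its exponent can be read as follows. Measuring every site at cost $\eta$ per round takes about $\eta^{-d/2}$ actions. A pool of $N$ of them is usable in about $m=TN\eta^{d/2}$ rounds. Minimizing $m\eta+T\sqrt{R/m}$ over $\eta$ gives the second expression in $B_{\rm de}$.

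For $N=T^\nu$ and $R=2\ln T$, the theorems give the following regret exponents.

| $r$ | $\nu$ | Adaptive | I.i.d. |
|---|---|---|---|
| any | $\to0$ | $2/3$ | $2/3$ |
| 2 | $1/6$ | $5/9$ | $11/21$ |
| 2 | $1/4$ | $1/2$ | $1/2$ |
| 3 | $1/4$ | $7/12$ | $11/20$ |
| 5 | $1/2$ | $7/12$ | $9/16$ |

### 4.3 Consequences for the span gap

**Corollary 1 (Pool size for optimal regret).** *Fix $r\ge2$ and let $2\ln T\le R\le T/C_r$. Under either context model, a pool of order*
$$\min\{T,\ (T/R)^{(r-1)/4}\}$$
*is necessary and sufficient for worst-case regret $O(\sqrt{TR})$.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, solve $B_{\rm de}=O(\sqrt{TR})$ for $N$. ∎

**Corollary 2 (Small pools).** *Fix $r\ge2$. There are i.i.d. power-set problems with $\ln|\mathcal F|\le2\ln T$ on which every learner with a pool of size $\mathrm{polylog}(T)$ has worst-case regret $\widetilde\Omega(T^{2/3})$, even with free greedy feedback.*

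*Proof.* Use the term $B_{\rm sp}$ in Theorem 2. ∎

Corollary 2 applies to ContrastSpanner with a constant threshold and an exponential-weights oracle, whether or not the greedy action is added. This is consistent with Theorems 1–4 of Koppel & Shi, which keep the span gap explicit. It shows that their span gap cannot in general be made $\widetilde O(\sqrt T)$ while the pool remains of size $\widetilde O(r)$.

## 5 Conclusion and Future Work

Rank $r$ allows about $r$ interventions to represent all contrasts. Learning those contrasts at the optimal regret takes polynomially many, and our theorems give the tradeoff between the two. Three questions remain open: the sharp dependence on a growing rank, the logarithms in Theorem 2, and the rate for context sequences that are fixed in advance but not i.i.d.

# Supplementary Materials

## A Further Discussion of Related Work

The table shows rates for fixed rank and context-independent features, ignoring logarithms.

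| Work | Actions used for exploration | Regret |
|---|---|---|
| SpannerGreedy (Zhu et al., 2022) | One spanner | $T^{2/3}R^{1/3}$ |
| SpannerIGW (Zhu et al., 2022) | A new spanner each round | $\sqrt{TR}$ |
| ContrastSpanner (Koppel & Shi) | A pool of size $O(r\log T)$ | $\sqrt{TR}$ plus span gap |
| **This work** | A pool of size $N$ | Matching upper and lower bounds |

**Spanners.** The closest earlier work is Zhu et al. (2022), whose two algorithms give upper bounds at the two ends of the tradeoff. Algorithm 1 uses their gap-reweighted spanner, within the regression reduction of Foster & Rakhlin (2020). We know of no earlier lower bound in terms of $N$ for this problem. Bhaskara et al. (2023) bound the size of spanners for a single point set, whereas a pool must serve all gap reweightings at once. The exponent $(r-1)/2$ in kernel sizes goes back to Dudley (1974) and Bronshtein & Ivanov (1975).

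**Other budgets.** Label-efficient prediction limits the number of measurements and gives rates of the form $T/\sqrt N$ (Cesa-Bianchi et al., 2005; Audibert & Bubeck, 2010). A pool budget allows unlimited repetition, and our theorems determine when repetition helps. Simchi-Levi & Xu (2019) and Ruan et al. (2021) limit switches or policy updates, both of which are free here.

**Proof ideas.** Independent blocks of contexts appear in the lower bound of Agarwal et al. (2012). Costly information as a source of $T^{2/3}$ regret is familiar from partial monitoring (Cesa-Bianchi & Lugosi, 2006). Our default action plays the role of the uninformative price of Harrison et al. (2012). Algorithm 2 adapts the epoch-wise comparison of estimated and true gaps from Simchi-Levi & Xu (2020), and uses the inclusion weights of Horvitz & Thompson (1952).

## B Proof of the Lower Bounds in Theorems 1–2

We use the notation of Section 2.1. Let $\Delta_u^-(a)=-\mu_u^-(a)$ be the gap of $a$ under $\mu_u^-$.

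### B.1 Information and cost at one site

**Lemma 2.** *Every $a\ne a_u$ has $\Delta_u^-(a)\ge g$. Moreover,*
$$(\mu_u^+(a)-\mu_u^-(a))^2\le\begin{cases}0&a=a_u,\\4g^2&a\text{ near }u,\\72g^2\Delta_u^-(a)/\eta&a\text{ far from }u.\end{cases}$$

*Proof.* The gap is the sum of $|c^-_{ik}|$ over the nodes at which $a$ and $a_u$ differ. The node $(1,u_1)$ contributes $g$, and any other node contributes at least $\eta/2\ge g$.

Let $j$ count the differing nodes $(1,k)$ with $k\ne u_1$. Each contributes at least $\eta|k-u_1|/2$, and their distances $|k-u_1|$ sum to at least $j^2/4$. A far action therefore has gap at least $\eta\max\{j^2/8,1/2\}$.

Finally, $\mu_u^+(a)-\mu_u^-(a)=2g(z_1(a)-z_1(a_u))$ has absolute value at most $2g(j+1)$, and $(j+1)^2\le18\max\{j^2/8,1/2\}$. ∎

### B.2 A testing lemma

Fix integers $L,H\ge1$ with $L\ln(10H)\le R$, and put $G=LH$. A context is a pair consisting of a *cell* $c=(\ell,h)\in[L]\times[H]$ and a site $u$.

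The class $\mathcal F$ is indexed by $\omega\in\{0,\dots,H\}^L$. At the context $((\ell,h),u)$, the reward function is $\mu_u^+$ if $\omega_\ell=h$, and $\mu_u^-$ otherwise.

Under the prior, the $\omega_\ell$ are independent. Each equals $0$ with probability $9/10$ and takes each other value with probability $1/(10H)$. All atoms are at least $e^{-R}$, so $\ln|\mathcal F|\le R$.

Cells are drawn independently and uniformly. Sites follow a fixed rule, which may use the current cell, the history and independent randomness. Let $Y_c$ count the rounds in cell $c$ in which the learner measures a pool action near the current site, including an action just added. Let $\mathbb P$ be the joint law of $\omega$ and the history.

**Lemma 3.** *Put $c_0=10^{-3}$. Suppose that*
$$T\ge40G,\qquad g^3T\le\eta HG,\qquad \frac1G\sum_c\mathbb P(Y_c>c_0/g^2)\le\frac1{10}.$$
*Then the Bayes regret is at least $10^{-4}gT/H$, even with free greedy feedback.*

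*Proof.* Suppose the Bayes regret is smaller. For $c=(\ell,h)$, let $\mathbb P_c^0$ and $\mathbb P_c^1$ be the laws given $\omega_\ell=0$ and $\omega_\ell=h$. They differ only in the reward distributions in cell $c$.

**Step 1: The oracle usually keeps the default.** The oracle's weight on $\omega_\ell=h$, divided by its weight on $\omega_\ell=0$, has the form $\Lambda_c(t)/(9H)$ with $\Lambda_c(0)=1$. Under $\mathbb P_c^0$, the process $\Lambda_c$ is a nonnegative supermartingale.

For log loss, this holds because $\Lambda_c$ is a likelihood ratio. For square loss, each update multiplies it by $\exp(-(e^2-2e\xi)/8)$, where $e=\mu_u^+(a_t)-\mu_u^-(a_t)$ and $\xi=y_t-\mu_u^-(a_t)$. By Hoeffding's lemma, this factor has conditional mean at most $\exp(-e^2/8+e^2/32)\le1$.

Ville's inequality gives $\mathbb P_c^0(\sup_t\Lambda_c(t)\ge9)\le1/9$. While $\Lambda_c<9$, the weight on $\omega_\ell=h$ is below $1/2$. The greedy action in cell $c$ is then the default.

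**Step 2: A likely event.** Let $E_c$ be the following event of the history:

- cell $c$ occurs at least $T/(2G)$ times;
- $Y_c\le c_0/g^2$;
- the sum of $\Delta^-_{u_t}(a_t)$ over the rounds in cell $c$ is at most $c_0gT/(HG)$;
- $\sup_t\Lambda_c(t)<9$.

Averaged over $c$, each condition fails jointly with $\omega_\ell=0$ with probability at most $1/10$. The four bounds follow, in order, from Chebyshev's inequality, the hypothesis, Markov's inequality for the regret, and Step 1. Since $\mathbb P(\omega_\ell=0)=9/10$,
$$\frac1G\sum_c\mathbb P_c^0(E_c)\ge\frac12 .$$

**Step 3: Change of measure.** Let $I_c$ be the sum of $(\mu^+_{u_t}(a_t)-\mu^-_{u_t}(a_t))^2$ over the rounds in cell $c$ whose reward is revealed. On $E_c$, free greedy measurements contribute zero. Lemma 2 then gives
$$I_c\le4c_0+72c_0\,\frac{g^3T}{\eta HG}\le76c_0 .$$

Stop the history just before revealing a reward that would take this sum above $76c_0$. The stopped history determines $E_c$. Two $\pm1$ variables with means $m,m'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(m-m')^2$. By the chain rule, the two stopped laws have KL divergence at most $102c_0$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $G^{-1}\sum_c\mathbb P_c^1(E_c)\ge1/4$.

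**Step 4: Regret.** On $E_c$, Lemma 2 shows that at most $c_0T/G$ rounds in cell $c$ use a non-default action. So at least $T/(4G)$ use the default, and each of these costs $g$ when $\omega_\ell=h$. The Bayes regret is therefore at least
$$\sum_c\frac1{10H}\,\mathbb P_c^1(E_c)\,\frac{gT}{4G}\ge\frac{gT}{160H},$$
a contradiction. ∎

### B.3 Choosing the sites

First take $H=1$ and $L=\lfloor R/3\rfloor$. Suppose the site rule ensures $\mathbb E\sum_cY_c\le m$ for every learner. By Markov's inequality, Lemma 3 applies with
$$g=\min\{\eta/2,\ (\eta L/T)^{1/3},\ (10^{-4}L/m)^{1/2}\}.$$
Thus some instance has
$$\mathrm{Reg}(T)\gtrsim T\min\big\{\eta,\ (\eta R/T)^{1/3},\ \sqrt{R/m}\big\}.\tag{3}$$

**The term $\sqrt{TR}$.** Take $M=1$ and $m=T$ in (3). The contexts are i.i.d. Having proved this bound, we need to prove each remaining term only when it exceeds $\sqrt{TR}$.

**Adaptive contexts.** Take $M=\lceil(3N)^{1/d}\rceil$, so that $\eta\asymp N^{-2/d}$. The pool is near at most $2N<M^d$ sites. In each round, present a site that is near no current pool action. A round can then count toward some $Y_c$ only if the pool grows, so we may take $m=N$.

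In the relevant range we have $N^{-2/d}\ge\sqrt{R/T}$, and hence $\eta\gtrsim(\eta R/T)^{1/3}$. Now (3) gives the lower bound in Theorem 1.

**The term $B_{\rm de}$.** Draw sites independently and uniformly. The pool grows in at most $N$ rounds. In any round, the new site is near an existing pool action with probability at most $2N/M^d$. So we may take $m=N+2TN/M^d$.

Put
$$\varepsilon_*=\big((R/T)^{r+1}N^{-2}\big)^{1/(3r+1)},\qquad\eta_*=T\varepsilon_*^3/R .$$
In the relevant range $\varepsilon_*\ge\sqrt{R/T}$, so $\varepsilon_*\le\eta_*\le1$. Take $M=\lceil\eta_*^{-1/2}\rceil$. Then $\eta\asymp\eta_*$ and
$$TN/M^d\le TN\eta_*^{d/2}=R/\varepsilon_*^2 .$$
By (3), the regret is $\gtrsim T\min\{\varepsilon_*,\sqrt{R/N}\}=B_{\rm de}$.

**The term $B_{\rm sp}$.** Put $\chi=\min\{1,R/N\}$. In the relevant range $\chi N^{-2/d}\ge\sqrt{R/T}$, which implies $N\le\sqrt{RT}$. Now take
$$L=\Big\lfloor\frac R{2\ln T}\Big\rfloor,\qquad H=\Big\lceil\frac{40N}L\Big\rceil,\qquad M=\lceil(40N)^{1/d}\rceil .$$
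For large $C_r$ we have $10H\le T^2$, so $L\ln(10H)\le R$. Also $40N\le G\le40N+L\le T/40$.

Assign the cells as evenly as possible to $40N$ distinct sites, and always present a cell with its assigned site. The contexts are i.i.d. Each site receives at most $G/(20N)$ cells, and the final pool is near at most $2N$ sites. Hence at most $G/10$ cells have $Y_c>0$.

Lemma 3 applies with $g=\min\{\eta/2,(\eta LH^2/T)^{1/3}\}$. Since $L\gtrsim R/\ln T$ and $1/H\gtrsim\chi/\ln T$,
$$\mathrm{Reg}(T)\gtrsim\min\Big\{\frac{\eta T}H,\Big(\frac{T^2\eta L}H\Big)^{1/3}\Big\}\gtrsim\frac T{\ln T}\min\big\{\chi\eta,\ (\chi\eta R/T)^{1/3}\big\}\gtrsim\frac{B_{\rm sp}}{\ln T}.$$
The last step uses $\chi\eta\gtrsim\sqrt{R/T}$. This completes both lower bounds. ∎

## C Proof of the Upper Bounds in Theorems 1–2

Write $\Delta^\star(x,a)=\max_bf^\star(x,b)-f^\star(x,a)$. We omit $x$ when it is fixed.

### C.1 Proof of Lemma 1

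We use the following theorem of Agarwal, Har-Peled & Varadarajan (2004). For finite $Z\subset\mathbb R^r$ and $\xi\in(0,1)$, there is a subset of size $O_r(\xi^{-(r-1)/2})$ whose width in every direction is at least $1-\xi$ times that of $Z$.

Apply it to $Z=z(\mathcal A)$ with $\xi=\eta/3$. Let $P$ contain one action for each selected point, and let $Q=\mathrm{conv}\,z(P)$. In every direction, the support functions satisfy
$$h_Z-h_Q\le\mathrm{width}_Z-\mathrm{width}_Q\le\tfrac\eta2\,\mathrm{width}_Q .$$
Therefore $Z\subseteq Q+\frac\eta2(Q-Q)$. Write $z(a)=p+\frac\eta2(p'-p'')$ with $p,p',p''\in Q$, and regard $e,\Gamma$ as affine functions on $\mathbb R^r$. Then $\Gamma(p)\le\Gamma(a)+\eta$.

Since $|e|$ is convex and $\psi\circ\Gamma$ is concave, the inequality $|e|\le\psi(\Gamma)$ extends to $Q$. Hence
$$|e(a)|\le|e(p)|+\tfrac\eta2\big(|e(p')|+|e(p'')|\big)\le\psi(\Gamma(a)+\eta)+\eta\psi(2).\qquad∎$$

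### C.2 Regret of Algorithm 1

Let $\beta\ge\sqrt{R/T}$ and $\eta=\beta^3T/R$, so that $\beta\le\eta$. Let $P$ be either $\mathcal A$ or, if $\eta\le1$, an $\eta$-kernel. We first ignore the pool cap and show that $\mathrm{Reg}(T)\lesssim\beta T$.

**Step 1: Measurements control all errors.** In round $t$, put $e=f^\star(x_t,\cdot)-\hat f(x_t,\cdot)$ and
$$\sigma_t=\max_{a\in\mathcal A}\frac{|e(a)|}{\sqrt{\eta+\hat\Delta(a)}},\qquad I_t=\frac\beta{r+1}\sum_{i=0}^r\frac{e(s_i)^2}{\eta+\hat\Delta(s_i)} .$$
The maximum defining $\sigma_t$ is at most four times the corresponding maximum over $P$. For a kernel, this is Lemma 1 with $\psi(y)$ proportional to $\sqrt{\eta+y}$. The spanner property and Cauchy–Schwarz then give $\sigma_t^2\lesssim I_t/\beta$.

The quantity $I_t$ is the conditional expectation of $\mathbf 1\{\text{measured}\}\,e(a_t)^2$. By realizability and the oracle guarantee, $\mathbb E\sum_tI_t\le8R$. Thus $\mathbb E\sum_t\sigma_t^2\lesssim R/\beta$.

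**Step 2: Regret.** Let $a^\star$ be optimal. For every $a$, the inequality $\sigma\sqrt y\le y+\sigma^2/4$ gives
$$\Delta^\star(a)=\hat\Delta(a)-\hat\Delta(a^\star)+e(a^\star)-e(a)\le2\hat\Delta(a)+2\sigma_t\sqrt\eta+\sigma_t^2/2 .$$
The sampling rule ensures $\mathbb E\hat\Delta(a_t)\le\beta$. Summing over rounds,
$$\mathrm{Reg}(T)\lesssim\beta T+\sqrt{\eta TR/\beta}+R/\beta\lesssim\beta T .$$

**Step 3: Two choices of parameters.** Let $K_r\eta^{-d/2}$ bound the kernel size. For the first choice, take
$$\eta=\max\{\sqrt{R/T},\ (K_r/N)^{2/d}\}\le1,\qquad\beta=(\eta R/T)^{1/3},$$
and let $P$ be an $\eta$-kernel. Then $|P|\le N$, and the regret is $\lesssim\sqrt{TR}+(T^2R)^{1/3}N^{-2/(3d)}$.

For the second choice, take $P=\mathcal A$ and $\beta=\sqrt{2R/N}$. Each round is measured with conditional probability at most $\beta/\eta=N/(2T)$. The cap therefore binds with probability at most $e^{-N/6}$. The regret is $\lesssim\beta T+Te^{-N/6}\lesssim T\sqrt{R/N}$.

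The better choice proves the upper bound in Theorem 1. ∎

### C.3 Regret of Algorithm 2

We again ignore the cap until the last step. Since $n\ge R$ and $N'\ge1$, definition (2) gives $\varepsilon\le\eta_j\le1$ for $j=0,1$. It also gives
$$\frac Rn\le\varepsilon^2,\qquad\frac{\min\{1,R/N'\}\,\eta_0R}{n\varepsilon}\le\varepsilon^2,\qquad\frac{\eta_1R}{n\varepsilon}=\varepsilon^2,\qquad\frac{R|P_1|}{nN'}\lesssim\varepsilon^2.\tag{4}$$
The last inequality uses $|P_1|\lesssim\eta_1^{-d/2}$ and the third term of (2).

We measure the error of $f\in\mathcal F$ by
$$\delta_f(x)=\max_a\big\{|f(x,a)-f^\star(x,a)|-\tfrac14\Delta^\star(x,a)\big\}\in[0,2].$$
The maxima of $f(x,\cdot)$ and $f^\star(x,\cdot)$ differ by at most $\delta_f(x)$. Consequently
$$|\hat\Delta(a)-\Delta^\star(a)|\le2\delta_{\hat f}(x)+\tfrac14\Delta^\star(a).\tag{5}$$

**Lemma 4 (Witnesses).** *Suppose $g\le\delta_f(x)<2g$ and $\delta_{\hat f}(x)\le4\delta_f(x)$. Put $e=f(x,\cdot)-f^\star(x,\cdot)$ and $\tau_j=\max\{g,\eta_j\}$. For each $j\in\{0,1\}$, there is a triple $(j,\lambda_j,i_j)$ with $\lambda_j\in\mathcal L$ and $\lambda_j\ge\tau_j$ whose requested action $s$ at $x$ satisfies*
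$$|e(s)|\gtrsim g\lambda_j/\tau_j .$$

*Proof.* Let $a$ attain $\delta_f(x)$. Then $|e(a)|\ge g+\Delta^\star(a)/4$, and (5) gives $\hat\Delta(a)\le16g+\frac54\Delta^\star(a)$. Hence
$$17|e(a)|\ge g+\hat\Delta(a)\ge\frac g{\tau_j}\big(\tau_j+\hat\Delta(a)\big).$$

Let $\zeta=\max_{s\in P_j}|e(s)|/(\tau_j+\hat\Delta(s))$, attained at $s'$. Apply Lemma 1 with $\psi(y)=\zeta(\tau_j+y)$. Since $\eta_j\le\tau_j\le2$, it gives $|e(a)|\le6\zeta(\tau_j+\hat\Delta(a))$. So $\zeta\gtrsim g/\tau_j$.

Let $\lambda_j$ be the least power of two that is at least $\tau_j+\hat\Delta(s')$. Then $\lambda_j\in\mathcal L$ and $|e(s')|\ge\zeta\lambda_j/2$. The action $s'$ belongs to the set spanned at level $\lambda_j$. Some entry $s$ of that spanner therefore has $|e(s)|\ge|e(s')|/(r+1)$. ∎

**Lemma 5 (Sampling a kernel).** *Let $v:P_1\to[0,\infty)$ have total mass $\pi>0$, and let $\kappa\in(0,1]$. Admit each $s$ independently with probability $p_s>0$, where $p_s\ge\min\{1,N'v(s)\}$. With probability at least $1-e^{-N'\pi/16}$,*
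$$\sum_{s\text{ admitted}}v(s)\min\{1,\kappa/p_s\}\ \ge\ \tfrac18\min\{\kappa\pi,\ N'\pi^2/|P_1|\}.$$

*Proof.* The set $S=\{s:v(s)\ge\pi/(2|P_1|)\}$ has mass at least $\pi/2$. Put
$$b=\min\{\pi/(2|P_1|),\ \kappa/N'\},\qquad Z_s=\mathbf 1\{s\text{ admitted}\}\,N'v(s)/p_s .$$

Each $s\in S$ contributes at least $bZ_s$ to the sum. If $p_s=1$, this follows from $bN'\le\kappa$. If $p_s<1$, it follows from $bN'\le\kappa$ together with $Z_s\le1$ and $b\le v(s)$.

The sum $Z=\sum_{s\in S}Z_s$ is a nonnegative constant plus independent $[0,1]$ variables, and $\mathbb EZ\ge N'\pi/2$. By Chernoff's bound, $Z\ge N'\pi/4$ with the stated probability. Multiplying by $b$ proves the claim. ∎

**Lemma 6 (One epoch).** *Condition on the predictor $\hat f$ at the start of a completed epoch. With probability $1-O(T^{-2})$, the next predictor $f'$ satisfies*
$$\mathbb E_x\delta_{f'}\le\tfrac14\mathbb E_x\delta_{\hat f}+O_r(\varepsilon\ln^4T).$$

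*Proof.* **Step 1: Least squares.** Given the first half of the epoch and the admissions, the last $n$ rounds are i.i.d. For one such round, let
$$\mathcal I(f)=\mathbb E\big[\mathbf 1\{\text{measured}\}\,(f-f^\star)^2(x_t,a_t)\big].$$
The measured excess square loss of $f$ has mean $\mathcal I(f)$, absolute value at most $4$, and second moment at most $16\mathcal I(f)$. Its empirical sum is nonpositive for $f'$. Bernstein's inequality, a union bound over $\mathcal F$, and $R\ge2\ln T$ give, with probability at least $1-T^{-2}$,
$$\mathcal I(f')\lesssim R/n.\tag{6}$$

**Step 2: Classes of contexts.** For each $f\in\mathcal F$, consider the contexts with $\delta_f\ge2\varepsilon$ and $\delta_{\hat f}\le4\delta_f$. Let $g$ be the power of two with $g\le\delta_f(x)<2g$, and fix witnesses from Lemma 4. Partition these contexts according to $(g,\lambda_0,\lambda_1)$. There are $O(\ln^3T)$ classes for each $f$, and they are determined before the epoch begins.

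Let $J=2(r+1)|\mathcal L|\lesssim\ln T$ be the number of triples. For a class $D$, put $\pi=\Pr(x\in D)/J$. For either $j$, this is the probability that a round has its context in $D$ and draws that context's witness triple for $P_j$.

A request to $P_0$ at level $\lambda_0$ is measured with probability $\varepsilon/\lambda_0$. By Lemma 4 and $\lambda_0\ge\tau_0$,
$$\mathcal I(f)\gtrsim\pi\varepsilon g^2/\tau_0.\tag{7}$$

**Step 3: The sampled kernel.** We claim that, with probability $1-O(T^{-2})$, every $f$ and every class with $\pi\ge80R/N'$ satisfy
$$\mathcal I(f)\gtrsim\Big(\frac{g\lambda_1}{\tau_1}\Big)^2\min\Big\{\frac{\varepsilon\pi}{\lambda_1},\frac{N'\pi^2}{|P_1|}\Big\}\ge\min\Big\{\frac{\pi\varepsilon g^2}{\tau_1},\frac{N'\pi^2g^2}{|P_1|}\Big\}.\tag{8}$$
If $|P_1|>n$, this holds deterministically, because requests are measured with probability $\min\{\varepsilon/\lambda_1,N'/n\}$.

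Suppose $|P_1|\le n$, and let $q(s)$ be the probability that a round requests $s$. By Chernoff's bound, $q(s)\le2\hat q(s)+24\ln T/n$ for all $s\in P_1$, except with probability $|P_1|T^{-3}\le T^{-2}$. Condition on a first half for which this holds.

Let $v(s)\le q(s)$ be the probability that the context is in $D$, its witness triple for $P_1$ is drawn, and the request is $s$. Then $v$ has total mass $\pi$, and $p_s\ge\min\{1,N'v(s)\}$. Lemma 5 with $\kappa=\varepsilon/\lambda_1$, together with Lemma 4, gives (8) except with probability $e^{-5R}$. A union bound over functions and classes proves the claim.

**Step 4: Each class of $f'$ has $\pi g\lesssim\varepsilon$.** Suppose first that $\pi<80R/N'$, so that $\pi\lesssim\min\{1,R/N'\}$. By (6) and (7), $\pi g^2\lesssim\tau_0R/(n\varepsilon)$. We apply (4) in each of two cases.

- If $\tau_0=g$, then $\pi g\lesssim R/(n\varepsilon)\le\varepsilon$.
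- If $\tau_0=\eta_0$, then $(\pi g)^2\lesssim\pi\eta_0R/(n\varepsilon)\lesssim\varepsilon^2$.

Suppose instead that $\pi\ge80R/N'$. By (6) and (8), at least one of the following holds:
$$\pi g\lesssim\frac R{n\varepsilon},\qquad\pi g^2\lesssim\frac{\eta_1R}{n\varepsilon},\qquad(\pi g)^2\lesssim\frac{R|P_1|}{nN'}.$$
Each implies $\pi g\lesssim\varepsilon$, by (4) and $\pi\le1$.

**Step 5: Summing over classes.** A class contributes at most $2gJ\pi\lesssim\varepsilon\ln T$ to $\mathbb E_x\delta_{f'}$. Outside the classes, $\delta_{f'}\le2\varepsilon+\delta_{\hat f}/4$. Adding these contributions proves the lemma. ∎

**Proof of the upper bound in Theorem 2.** Averaged over the admissions, a request at level $\lambda$ is played with probability at most $\varepsilon/\lambda$. Hence $\mathbb E\hat\Delta(x_t,a_t)\le\varepsilon$.

Let $n_k=2^k\lceil R\rceil$, and let $E_k$ be the expectation of $\delta_{\hat f}(x)$ in epoch $k$. By (5), the regret of that epoch is $\lesssim n_k(\varepsilon(n_k)+E_k)$. By Lemma 6,
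$$n_{k+1}E_{k+1}\le\tfrac12n_kE_k+O_r\big(n_k\varepsilon(n_k)\ln^4T\big).$$
We have $E_0\le2$, and every epoch that starts has $n_k\le T$. Also, $n\varepsilon(n)$ grows by a factor of at least $\sqrt2$ when $n$ doubles. Summing over epochs gives
$$\mathrm{Reg}(T)\lesssim R+T\varepsilon(T)\ln^4T.\tag{9}$$

It remains to bound the pool. In each epoch, $|P_0|\lesssim N'$. If $|P_1|\le n$, then $\sum_sp_s\lesssim N'\ln T$. If $|P_1|>n$, at most $N'$ requests to $P_1$ are measured in expectation. By Chernoff's bound, each epoch adds $O_r(N'\ln T)$ actions, except with probability $T^{-2}$.

Take $N'=N/(C_r\ln^2T)$. If $N'\ge1$, the cap binds with probability $O(T^{-2}\ln T)$, which adds $O(1)$ to the regret. Substituting $N'$ into (2) and (9) gives
$$\mathrm{Reg}(T)\lesssim\Big(\sqrt{TR}+B_{\rm sp}+\big(T^{2r}R^{r+1}/N^2\big)^{\frac1{3r+1}}\Big)\ln^6T .$$
If $N'<1$, then $\min\{1,R/N\}\gtrsim1/\ln T$, and Theorem 1 gives the same bound.

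Theorem 1 also provides regret $\lesssim T\sqrt{R/N}$. Choosing the algorithm with the smaller bound replaces the last summand by $B_{\rm de}$. ∎
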